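\documentclass[12pt, letterpaper]{article}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Monge solutions for the four-marginal cyclic cost: a short proof without duality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pass and Vargas-Jim\'enez proved that the optimal transportation problem with cost $|x-y|^2+|y-z|^2+|z-w|^2+|w-x|^2$ has a unique solution, of Monge type, as soon as the laws of $x$ and $w$ are absolutely continuous. We give a proof of a few lines which uses no dual potentials. By the two-marginal theory, every optimal plan makes $y+w$ a function of $x$. The plan therefore stays optimal if $y$ and $w$ are redrawn independently given $x$, and a sum of independent random vectors can be constant only if both terms are. The argument applies to marginals with finite second moments, and it extends to the closing term $|w-\lambda x|^2$ for every $\lambda>0$.
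\end{abstract}

\section{INTRODUCTION}

Fix Borel probability measures $\mu_1,\ldots,\mu_m$ on $\R^n$ with finite second moments, and write $\Pi(\mu_1,\ldots,\mu_m)$ for the set of probability measures on $(\R^n)^m$ having these marginals. The Kantorovich problem for a continuous cost $c\geq 0$ is
\begin{equation}\label{KP}
\inf\bigg\{\int c(x_1,\ldots,x_m)\,d\mu \;:\; \mu\in\Pi(\mu_1,\ldots,\mu_m)\bigg\}. \tag{KP}
\end{equation}
The infimum is attained, by weak compactness. A solution $\mu$ is \emph{induced by a map}, or is of \emph{Monge type}, if $\mu=(Id,T_2,\ldots,T_m)_\sharp\mu_1$ for some Borel maps $T_k$.

For $m=2$ and the quadratic cost, absolute continuity of $\mu_1$ forces the solution to be of Monge type \cite{Brenier,CM}. Gangbo and \'Swi\c{e}ch \cite{GS} reached the same conclusion for the cost $\sum_{i<j}|x_i-x_j|^2$, in which all pairs of variables interact, and Kim and Pass \cite{KimPass} found a general sufficient condition. When some pairs do not interact, regularity of $\mu_1$ alone may be too little.

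This happens for the cyclic cost
\begin{equation}\label{cost}
c(x,y,z,w)=|x-y|^2+|y-z|^2+|z-w|^2+|w-\lambda x|^2,\qquad \lambda>0,
\end{equation}
which belongs to a family arising from the least action principle for incompressible fluids in discrete time \cite[Section 1.7.4]{Santambrogio}. The main theorem of Pass and Vargas-Jim\'enez \cite[Theorem 3.1]{PV1} states that, for $\lambda=1$ and marginals on bounded open sets, every solution is induced by a map provided that both $\mu_1$ and $\mu_4$ are absolutely continuous. They remark that their method covers all $\lambda>0$. They also show by examples that the theorem fails without the hypothesis on $\mu_4$, and fails for longer cycles.

The proof in \cite{PV1} starts from a conjugate solution of the multi-marginal dual problem \cite{Kellerer,GS} and the almost everywhere differentiability of its potentials. It builds an effective two-marginal surplus from them, and then shows that two points of the contact set with the same first coordinate must coincide. The same authors later recovered the theorem from more general results, proved by exchanging coordinates between two such points; see \cite[Lemma 2.1 and Theorem 3.1]{PV2} and \cite[Theorem 3.1 and Proposition 4.2]{PV3}. Specialized to \eqref{cost}, this exchange argument is the simplest earlier proof known to us. It relies on the same duality and differentiability theorems.

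In this paper we work with the optimal plan alone. We construct one competitor, observe that it has the same cost, and conclude by adding two variances. The dual problem, the differentiation of potentials and the comparison of contact points are all avoided, and the maps are Borel because they arise as conditional expectations. The only input from optimal transport is the classical two-marginal result above. We include an elementary proof of the weak form that we need, so duality is not being used indirectly.

Some of the ingredients have close antecedents. The factorization of the surplus as $(x+z)\cdot(y+w)$ is exploited in \cite{PV2,PV3}, and our redrawing of coordinates is a counterpart, for measures, of the exchanges performed there on points. Lemma \ref{neighbours} takes the place of the first order conditions in those papers. Gluing and disintegration are applied to multi-marginal problems by Ahmadpoor and Moameni \cite{AM}, whose reduced costs are defined through dual potentials. Conditional resampling is a standard probabilistic device; it is combined with Brenier's theorem, for a different problem, in \cite{Repair}.

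Section 2 sets up the notation and the two-marginal input. Section 3 contains the proof of the theorem, followed by the case of general $\lambda$ and by uniqueness.

\section{DEFINITIONS AND PRELIMINARIES}

On expanding the squares in \eqref{cost}, the terms in a single variable have integrals fixed by the marginals. Hence \eqref{KP} has the same solutions as
\begin{equation}\label{KPb}
\sup\bigg\{\int b\,d\mu \;:\; \mu\in\Pi(\mu_1,\mu_2,\mu_3,\mu_4)\bigg\}, \tag{KPb}
\end{equation}
where $b(x,y,z,w)=x\cdot y+y\cdot z+z\cdot w+\lambda\, w\cdot x$.

\begin{definition}
A quadruple $(X,Y,Z,W)$ of random vectors in $\R^n$ is \emph{admissible} if its entries have laws $\mu_1,\mu_2,\mu_3,\mu_4$, and \emph{optimal} if its joint law solves \eqref{KPb}. A random vector $V$ is \emph{a function of} $U$ if $V=f(U)$ almost surely for some Borel map $f$.
\end{definition}

All random vectors below are square integrable, identities between them hold almost surely, and the probability space is enlarged whenever a new vector is drawn. We write
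$$\Var(V\mid U)=\E\big[\,|V-\E[V\mid U]|^2\;\big|\;U\,\big].$$
This vanishes exactly when $V$ is a function of $U$, and it is additive over summands which are conditionally independent given $U$. Absolute continuity always refers to Lebesgue measure.

We use the following weak form of Brenier's theorem \cite{Brenier}; see also Cuesta and Matr\'an \cite{CM}.

\begin{theorem}\label{two}
Let $U,V$ be square integrable random vectors in $\R^n$ whose joint law maximizes $\int u\cdot v\,d\pi$ among all $\pi$ with the same two marginals. If the law of $U$ is absolutely continuous, then $V$ is a function of $U$.
\end{theorem}

It implies that an absolutely continuous variable determines the weighted sum of its two neighbours on the cycle.

\begin{lemma}\label{neighbours}
Let $(X,Y,Z,W)$ be optimal. If $\mu_1$ is absolutely continuous, then $Y+\lambda W$ is a function of $X$. If $\mu_4$ is absolutely continuous, then $Z+\lambda X$ is a function of $W$.
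\end{lemma}

\begin{proof}
Put $S=Y+\lambda W$, and let $\pi$ be any coupling of the laws of $X$ and $S$. Draw $X'$ from the conditional law $\pi(\,\cdot\mid S)$, so that $(X',S)$ has law $\pi$ and $(X',Y,Z,W)$ is admissible. Since $x$ enters $b$ only through $x\cdot(y+\lambda w)$, optimality gives $\E[X'\cdot S]\leq\E[X\cdot S]$. Thus Theorem \ref{two} applies to $(X,S)$. The second assertion follows in the same way, since $w$ enters $b$ only through $w\cdot(z+\lambda x)$.
\end{proof}

For completeness, here is a direct proof of Theorem \ref{two}. It follows the classical route through monotonicity of the support (compare \cite{CM}), and readers who know the theorem can skip it.

\begin{proof}[Proof of Theorem \ref{two}]
Take an independent copy $(\tilde U,\tilde V)$ of $(U,V)$ and put $D=(U-\tilde U)\cdot(V-\tilde V)$. Let $U'=\tilde U$ on $\{D<0\}$ and $U'=U$ elsewhere. As $D$ is symmetric in the two copies, $U'$ has the law of $U$, and
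$$0\geq \E[(U'-U)\cdot V]=-\tfrac12\,\E\big[D\,\mathbf 1_{\{D<0\}}\big].$$
So $D\geq0$, and by continuity $(u-\tilde u)\cdot(v-\tilde v)\geq0$ for all $(u,v)$ and $(\tilde u,\tilde v)$ in the support $\Gamma$ of the law of $(U,V)$.

Let $N_i$ be the set of $u$ for which there exist $(u,v),(u,v')\in\Gamma$ with $i$-th coordinates $v_i<v_i'$. It is a projection of a $\sigma$-compact set, hence Borel. By the inequality just proved, the intervals $(v_i,v_i')$ attached to distinct points of a line parallel to the $i$-th axis are disjoint. Each such line therefore meets $N_i$ in a countable set, and $N_i$ is Lebesgue null by Fubini's theorem. Above any $u\notin N_1\cup\dots\cup N_n$ there is at most one point of $\Gamma$, so $\Var(V\mid U)=0$.
\end{proof}

\section{MONGE SOLUTIONS}

The next statement contains \cite[Theorem 3.1]{PV1}, since measures on bounded sets have finite second moments.

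\begin{theorem}\label{main}
Let $\lambda=1$, so that $b=(x+z)\cdot(y+w)$. If $\mu_1,\ldots,\mu_4$ have finite second moments and $\mu_1,\mu_4$ are absolutely continuous, then every solution of \eqref{KPb} is induced by a map.
\end{theorem}

\begin{proof}
Let $(X,Y,Z,W)$ be optimal. Given this quadruple, draw $Y'$ and $W'$ independently, from the conditional laws of $Y$ given $X$ and of $W$ given $X$ respectively. Then $(X,Y',Z,W')$ is admissible. By Lemma \ref{neighbours}, $Y+W$ is a function of $X$, so
$$\E[Y'+W'\mid X,Z]=\E[Y+W\mid X]=Y+W.$$
Taking the scalar product with $X+Z$ and then expectations, we get $\E\, b(X,Y',Z,W')=\E\, b(X,Y,Z,W)$. The new quadruple is thus optimal too, and Lemma \ref{neighbours} shows that $Y'+W'$ is a function of $X$. By conditional independence,
$$0=\Var(Y'+W'\mid X)=\Var(Y\mid X)+\Var(W\mid X).$$
Hence $Y$ and $W$ are functions of $X$. So is $Z$, because $Z+X$ is a function of $W$ by Lemma \ref{neighbours}.
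\end{proof}

\begin{remark}
The regularity of $\mu_4$ was used only in the last sentence. Without it, $Y$ and $W$ are still functions of $X$, and only $Z$ can fail to be one, as it does in the example of \cite[Section 4.1]{PV1}.
\end{remark}

The same competitor settles the extension indicated in \cite[Remark 3.2]{PV1}.

\begin{proposition}\label{lambda}
Theorem \ref{main} holds for every $\lambda>0$.
\end{proposition}

\begin{proof}
Let $(X,Y,Z,W)$ be optimal and draw $Y',W'$ as above. Put $A=\E[Y\mid X]-Y$ and $B=\E[W\mid X]-W$, so that $\E[X\cdot A]=\E[X\cdot B]=0$. Replacing only $Y$ by $Y'$, or only $W$ by $W'$, changes the expectation of $b$ by
$$\alpha=\E[(X+Z)\cdot A]=\E[Z\cdot A],\qquad \beta=\E[(Z+\lambda X)\cdot B]=\E[Z\cdot B],$$
respectively. Optimality gives $\alpha,\beta\leq0$, while Lemma \ref{neighbours} gives $A+\lambda B=0$ and so $\alpha+\lambda\beta=0$. Therefore $\alpha=\beta=0$. No term of $b$ contains both $y$ and $w$, so making both replacements changes the expectation by $\alpha+\beta=0$. Thus $(X,Y',Z,W')$ is optimal, and by Lemma \ref{neighbours},
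$$0=\Var(Y'+\lambda W'\mid X)=\Var(Y\mid X)+\lambda^2\Var(W\mid X).$$
Hence $Y$ and $W$ are functions of $X$, and so is $Z$, since $Z+\lambda X$ is a function of $W$.
\end{proof}

Uniqueness follows by the usual averaging argument, as in \cite[Corollary 3.1]{PV1}.

\begin{corollary}
For marginals as in Theorem \ref{main} and any $\lambda>0$, problem \eqref{KPb} has exactly one solution.
\end{corollary}

\begin{proof}
Let two solutions be induced by maps $T,\tilde T:\R^n\to(\R^n)^3$. Their average is a solution, under which the conditional law of $(y,z,w)$ given $x$ is $\frac12(\delta_{T(x)}+\delta_{\tilde T(x)})$. This average is itself induced by a map, so $T=\tilde T$ holds $\mu_1$-almost everywhere.
\end{proof}

\end{document}
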